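# Short proofs for warped-linear functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Jain's theory of warped softmax regression has three main results: the Representation Theorem, the Matrix Complexity Lemma, and a theorem on the Lipschitz continuity and subgradients of the loss. We prove all three directly from the definitions. The Representation Theorem reduces to a comparison of two linear forms on a basis. This gain is only expository, because the published proof is already short and uses the same linearity. The other two simplifications are substantial. The Matrix Complexity Lemma follows from one linear equation, without case distinctions. The theorem on the loss follows, in a stronger form, without the theory of piecewise differentiable functions. We also show that the converse of the Representation Theorem holds exactly when the augmented input has length at most two.

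**Keywords** Time series · Dynamic time warping · Max-linear function · Subdifferential

## 1 Introduction

A linear classifier pairs each element of a time series with one fixed weight. A warped-linear classifier lets the series select its weights from a matrix by dynamic time warping (dtw). Such models were introduced in [5] and developed in [6, 7]. The main theorem of [7] is the Representation Theorem: a warped-linear function is the maximum of finitely many linear functions, one for each warping path. The Matrix Complexity Lemma adds that these functions are distinct for almost all weights. A third result justifies training by subgradients.

We know of two proofs of the Representation Theorem. The preprint [6] embeds time series linearly into a matrix space. The article [7] groups the cells of a path by columns and rearranges a double sum. That the score of a fixed path is linear in the local scores is a standard observation in dtw [3] and in dynamic programming generally [9]. Most of the technical work in [7] goes into the two companion results.

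This article makes the following contributions:

1. **Representation Theorem.** We prove it at full strength without an embedding into a matrix space or a double sum. This streamlines the known proof but contains no new idea. For this theorem alone, we fall short of an essentially simpler argument.
2. **Matrix Complexity Lemma.** The proof in [7] uses two auxiliary lemmas and locates the first point where two paths diverge. It then reduces six cases to three and splits one of them into three subcases. We replace this analysis by evaluation at a single input.
3. **Warped softmax loss.** The proof in [7] relies on Scholtes' results on piecewise differentiable functions [10]. We use a two-sided bound on a difference quotient instead. We obtain a global Lipschitz constant and show that every optimal path yields a subgradient.
4. **Converse.** Sections 3.3 and 3.5 of [7] leave open whether all max-linear functions, and all their decision boundaries, can be realized by warped-linear functions. Both answers are negative. We know of no earlier answer. The equivalence in [6, Sect. 3.1] concerns a larger model, in which any nonempty subset of paths may be declared admissible.

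No proof below uses a result of [6] or [7].

## 2 Preliminaries

This section fixes the notation, which largely follows [7].

### 2.1 Warping paths

Fix $m,n\ge 1$ and put $[n]=\{1,\dots,n\}$. A *warping path* is a sequence of cells of $[m]\times[n]$ that leads from $(1,1)$ to $(m,n)$ by the steps
$$\mathsf d=(1,0),\qquad \mathsf r=(0,1),\qquad \mathsf g=(1,1).$$
The sum $i+j$ increases at each step, so a path is determined by its set of cells. Let $\mathcal P$ be the set of all warping paths. Its cardinality $D_{m,n}$ is a Delannoy number [1].

### 2.2 Subgradients

Matrices and tuples of matrices carry the entrywise inner product $\langle\cdot,\cdot\rangle$ and its norm. For a locally Lipschitz function $\varphi$ on a Euclidean space, the *generalized directional derivative* and the *Clarke subdifferential* [2] are
$$
\varphi^\circ(\theta;\Delta)=\limsup_{\theta'\to\theta,\ t\downarrow0}\frac{\varphi(\theta'+t\Delta)-\varphi(\theta')}{t},
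$$
$$
\partial\varphi(\theta)=\{\xi:\langle \Delta,\xi\rangle\le\varphi^\circ(\theta;\Delta)\text{ for all }\Delta\}.
$$
A partial subdifferential is defined in the same way, with the other variables held fixed.

## 3 Warped-linear functions

This section defines the model and describes the results. The proofs follow in Sect. 4.

### 3.1 Definition of warped-linear functions

For $W=(w_{ij})\in\mathbb R^{m\times n}$ and $x\in\mathbb R^n$, the *score* of a path $p$ and the *warped product* are
$$
s_p(W,x)=\sum_{(i,j)\in p}w_{ij}x_j,\qquad W\otimes x=\max_{p\in\mathcal P}s_p(W,x).
$$
A path that attains the maximum is *optimal*. Let $\mathcal X=\{1\}\times\mathbb R^{n-1}$ be the augmented input space. The map $x\mapsto W\otimes x$ on $\mathcal X$ is called a *warped-linear function of elasticity $m$*.

### 3.2 Warped softmax regression

A model for $c\ge2$ classes has parameters $\theta=(W_1,\dots,W_c)$. Its class probabilities and its loss on an example $(x,y)\in\mathbb R^n\times[c]$ are
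$$
h_k=\frac{\exp(W_k\otimes x)}{\sum_{l=1}^c\exp(W_l\otimes x)},\qquad \ell(\theta)=-\log h_y .
$$
Let $X_p$ be the $m\times n$ matrix with entry $x_j$ at each cell $(i,j)\in p$ and zeros elsewhere, so that $s_p(W,x)=\langle W,X_p\rangle$. The training rule of [7] picks an optimal path $p_k$ for each $W_k$ and sets
$$
W_k\leftarrow W_k-\eta\,(h_k-\delta_{ky})X_{p_k}, \tag{1}
$$
where $\eta>0$ and $\delta_{ky}$ is the Kronecker delta. Theorem 4 shows that (1) is a subgradient step however ties are broken.

### 3.3 A representation theorem

A function on $\mathcal X$ is *max-linear of elasticity $m'$* if it is the maximum of $m'$ functions of the form $x\mapsto v^{\mathsf T}x$, called its *components*.

**Theorem 1** (Representation Theorem, descriptive form [7, Theorem 1]) *A warped-linear function of elasticity $m$ is max-linear of some elasticity $m'\le D_{m,n}$.*

Section 4.1 proves the constructive form, which names the components.

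### 3.4 Decision boundaries

The *decision boundary* of $f:\mathcal X\to\mathbb R$ is the set $\{f=0\}$, and its *negative region* is $\{f\le0\}$. The next result determines when Theorem 1 can be reversed.

**Theorem 2** *If $n\le2$, every max-linear function on $\mathcal X$ is warped-linear. If $n\ge3$, no warped-linear function of any elasticity has the same decision boundary, or the same negative region, as the max-linear function*
$$g(x)=|x_2+x_3|-1.$$
*In particular, $g$ is not warped-linear.*

## 4 Theoretical results

We first prove the three results of [7] and then turn to the converse.

### 4.1 The Representation Theorem

**Definition 1** The *$p$-embedding* of $W$ is the vector $w_p\in\mathbb R^n$ whose $j$th entry is the total weight that $p$ visits in column $j$.

**Theorem 3** (Representation Theorem, constructive form [7, Theorem 2]) *For all $W\in\mathbb R^{m\times n}$ and $x\in\mathbb R^n$,*
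$$W\otimes x=\max_{p\in\mathcal P}w_p^{\mathsf T}x .$$

*Proof* The linear forms $x\mapsto s_p(W,x)$ and $x\mapsto w_p^{\mathsf T}x$ coincide, because both send the $j$th standard basis vector to the total weight that $p$ visits in column $j$. Take the maximum over $p$. ∎

Restriction to $\mathcal X$ gives Theorem 1.

### 4.2 The Matrix Complexity Lemma

Let $\chi(W)$ be the number of distinct functions among $x\mapsto w_p^{\mathsf T}x$, $p\in\mathcal P$. The following proof applies whether these are regarded as functions on $\mathbb R^n$ or on $\mathcal X$.

**Lemma 1** (Matrix Complexity Lemma [7, Lemma 1]) *We have $\chi(W)=D_{m,n}$ for all $W$ outside a finite union of hyperplanes, and hence for Lebesgue-almost all $W$.*

*Proof* If two paths $p\ne q$ give the same function, evaluation at $x=(1,\dots,1)$ yields
$$\sum_{(i,j)\in p}w_{ij}=\sum_{(i,j)\in q}w_{ij}.$$
Some cell lies on only one of the two paths, so this equation defines a hyperplane in $\mathbb R^{m\times n}$. There are finitely many pairs $p,q$. ∎

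The proof in [7] also excludes finitely many hyperplanes. The saving here is that we need not find a coordinate in which $w_p$ and $w_q$ differ. Jain and Schultz [8] compare total costs of pairs of paths in a similar way, for squared-error costs.

**Remark 1** The lemma counts distinct components, which need not all be necessary. For $m,n\ge2$, take a path that starts with the step $\mathsf g$ and insert the cell $(2,1)$. On $\mathcal X$ the two scores differ by the constant $w_{21}$, so one of them can always be dropped from the maximum.

### 4.3 Properties of the warped softmax loss

Fix an example $(x,y)$. For $\theta=(W_1,\dots,W_c)$, let $\mathcal Q_k$ be the set of optimal paths for $W_k$, and put
$$a_k=h_k-\delta_{ky},\qquad \mathcal C_k=\operatorname{conv}\{a_kX_p:p\in\mathcal Q_k\}.$$
A tuple $(p_1,\dots,p_c)$ of paths is *active* at $\theta$ if $p_k\in\mathcal Q_k$ for all $k$. It is *essentially active* at $\theta$ if $\theta$ lies in the closure of the interior of the set where the tuple is active. We need the second notion only to recover the formulation of [7, Theorem 3].

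**Theorem 4** *The loss $\ell$ has the following properties:*

(a) *It is globally Lipschitz with constant $\sqrt{2m}\,\|x\|$.*

(b) *For every $\theta$, we have $\partial\ell(\theta)=\mathcal C_1\times\dots\times\mathcal C_c$ and $\partial_{W_k}\ell(\theta)=\mathcal C_k$ for all $k$.*

(c) *A tuple is essentially active at $\theta$ if and only if it is active at $\theta$.*

Part (b) adapts the classical argument for maximum functions due to Danskin [4] and Clarke [2]. We give it in full.

*Proof* Write $\ell(\theta)=L(F(W_1),\dots,F(W_c))$, where
$$F(V)=\max_{p\in\mathcal P}\langle V,X_p\rangle,\qquad L(z)=\log\sum_{k=1}^c e^{z_k}-z_y .$$
The function $L$ is smooth, with partial derivatives $e^{z_k}/\sum_l e^{z_l}-\delta_{ky}$. At $z=(F(W_1),\dots,F(W_c))$ these equal $a_k$.

(a) The gradient of $L$ is a difference of two probability vectors, so its norm is at most $\sqrt2$. The function $F$ is Lipschitz with constant $\max_p\|X_p\|\le\sqrt m\,\|x\|$. Composition gives the claim.

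(b) Fix a direction $\Delta=(\Delta_1,\dots,\Delta_c)$. For $\theta'=(V_1,\dots,V_c)$ and $t>0$, set
$$\rho_k=\frac{F(V_k+t\Delta_k)-F(V_k)}{t}.$$
If $p$ is optimal for $V_k$ and $q$ is optimal for $V_k+t\Delta_k$, the definition of $F$ gives
$$\langle\Delta_k,X_p\rangle\le\rho_k\le\langle\Delta_k,X_q\rangle. \tag{2}$$
Let $\theta'$ be close to $\theta$ and let $t$ be small. By continuity, the finitely many paths outside $\mathcal Q_k$ remain non-optimal, so $p,q\in\mathcal Q_k$. Hence $\rho_k$ lies between the minimum and the maximum of $\{\langle\Delta_k,X_p\rangle:p\in\mathcal Q_k\}$.

Both extremes occur. For $V_k=W_k$, the left inequality in (2) holds for all $p\in\mathcal Q_k$, so $\rho_k$ is the maximum. For $V_k=W_k-t\Delta_k$, the right inequality holds for all $q\in\mathcal Q_k$, so $\rho_k$ is the minimum.

The mean value theorem for $L$ gives
$$\frac{\ell(\theta'+t\Delta)-\ell(\theta')}{t}=\sum_{k=1}^c\bigl(a_k+o(1)\bigr)\rho_k\qquad(\theta'\to\theta,\ t\downarrow0).$$
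The $\rho_k$ are bounded, and each $V_k$ can be chosen separately according to the sign of $a_k$. With $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_c$, it follows that
$$\ell^\circ(\theta;\Delta)=\sum_{k=1}^c\max_{p\in\mathcal Q_k}\langle\Delta_k,a_kX_p\rangle=\max_{\xi\in\mathcal C}\langle\Delta,\xi\rangle .$$
Thus every point of $\mathcal C$ is a subgradient. Any other point is strictly separated from the compact convex set $\mathcal C$ by some $\Delta$ and is therefore not a subgradient. The same argument with $V_l=W_l$ and $\Delta_l=0$ for $l\ne k$ gives the partial subdifferential.

(c) The set where a tuple is active is closed, so essentially active tuples are active. Conversely, let $p\in\mathcal Q_k$. Let $E$ be the matrix whose $(i,j)$ entry is $x_j$ if $(i,j)\in p$ and $-x_j$ otherwise. For every path $q$ and every $t>0$,
$$\langle W_k+tE,\,X_p-X_q\rangle\ge t\,\langle E,X_p-X_q\rangle=t\,\|X_p-X_q\|^2 .$$
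So at $W_k+tE$ the path $p$ strictly beats every $q$ with $X_q\ne X_p$. The remaining paths tie with $p$ for all weights. Hence $p$ is optimal throughout a neighborhood of $W_k+tE$. Apply this to each path of an active tuple and let $t\downarrow0$. ∎

**Remark 2** Parts (a)–(c) contain Theorem 3 of [7], with one correction: the formula printed there omits the convex hull. The hull is needed. For $m=n=2$, $x=(1,1)$ and $\theta=0$, the matrices $a_kX_p$ form a three-point set, whereas a subdifferential is convex. Section 4.3 of [7] also cautions that some active tuples are not essentially active, so that (1) might fail to be a subgradient step. By (b) and (c), this cannot happen.

### 4.4 The converse of the Representation Theorem

The obstruction to the converse is a folklore property of lattice paths.

**Lemma 2** *Any two warping paths are connected by a sequence of warping paths, each obtained from its predecessor by inserting or deleting one cell.*

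*Proof* Write paths as words in $\mathsf d,\mathsf r,\mathsf g$. Replacing $\mathsf g$ by $\mathsf{dr}$ or by $\mathsf{rd}$ inserts one cell. We can therefore first eliminate every $\mathsf g$ and then sort the word by the moves $\mathsf{rd}\to\mathsf g\to\mathsf{dr}$. This connects every path to $\mathsf d^{m-1}\mathsf r^{n-1}$. ∎

*Proof of Theorem 2* Let $n\ge3$. Suppose that $f(x)=W\otimes x$ has the same decision boundary or the same negative region as $g$. In either case $f\le0$ on the affine space
$$\mathcal H=\{x\in\mathcal X:x_2+x_3=1\}.$$
By Theorem 3, each component $w_p^{\mathsf T}x$ is bounded above on $\mathcal H$ and hence constant there. This forces
$$w_p=(b_p,\lambda_p,\lambda_p,0,\dots,0)$$
for some reals $b_p,\lambda_p$. Inserting or deleting one cell changes at most one entry of $w_p$, so it cannot change $\lambda_p$. By Lemma 2, all $\lambda_p$ have a common value $\lambda$. Thus
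$$f(x)=\max_p b_p+\lambda(x_2+x_3)$$
is affine, and the sets $\{f=0\}$ and $\{f>0\}$ are convex. Neither $\{g=0\}$ nor $\{g>0\}$ is convex, a contradiction.

For $n=1$, the space $\mathcal X$ is a point and a $1\times1$ matrix suffices. Let $n=2$ and
$$f(1,t)=\max_{k\in[K]}(\beta_k+\alpha_kt).$$
Take $m=2K$. The paths correspond to the pairs $i,i'\in[m]$ with $i'\in\{i,i+1\}$: a path visits rows $1,\dots,i$ of the first column and rows $i',\dots,m$ of the second. Its score is $u_i+v_{i'}t$, where
$$u_i=w_{11}+\dots+w_{i1},\qquad v_i=w_{i2}+\dots+w_{m2}.$$
These partial sums can be prescribed freely. Choose
$$u_{2k-1}=\beta_k,\qquad u_{2k}=\min_l\beta_l,\qquad v_{2k-1}=v_{2k}=\alpha_k .$$
The paths with $i=2k-1$ score $\beta_k+\alpha_kt$. A path with even $i$ scores $\min_l\beta_l+\alpha_kt$ for some $k$, which is at most $f(1,t)$. Hence $W\otimes(1,t)=f(1,t)$. ∎

## 5 Conclusion

The three main results of [7] follow by short arguments from the fact that the score of a path is linear in the input and in the weights. For the Representation Theorem, this only trims an already short proof. For the Matrix Complexity Lemma, it removes the case analysis. For the loss, it removes the piecewise differentiable calculus and shows that the training rule is always a subgradient step. The converse of the Representation Theorem fails for $n\ge3$, because paths are connected by moves that change one coefficient at a time. A natural next question is to characterize the max-linear functions that are warped-linear.
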